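\documentclass[reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\fiberX}{\mathcal{F}_X}
\newcommand{\balance}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Balancedness is normality in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lindsey and Menon deduced from the Kempf-Ness theorem that the factorizations
of an invertible matrix with least $L^2$ norm are exactly the balanced ones.
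We give a short proof by linear algebra. The layers of the network and their
adjoints are placed in one block cyclic matrix, which is normal if and only if
the network is balanced. The theorem is then read off from the triangular form
of this matrix. The proof covers real and complex matrices of every rank. It
extends to the Schatten $p$-norms for $1\leq p<\infty$, including the case
$p=1$ that Lindsey and Menon left open.
\end{abstract}

\maketitle

\section{Overview}

\subsection{The main results}
This paper concerns the minimum principle for balancedness in the Deep Linear
Network (DLN) due to Lindsey and Menon~\cite[Theorem 1]{LM}. Our purpose is to
reduce it to one evident fact: a triangular matrix has a larger Frobenius norm
than its diagonal, unless it is diagonal.

Fix a depth $N\geq 2$, a width $d\geq 1$ and a field $\F=\R$ or $\C$. A network
is a tuple $\ww=(W_N,\ldots,W_1)$ of $d\times d$ matrices over $\F$. Given a
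$d\times d$ matrix $X$ over $\F$, with singular values
$\sigma_1,\ldots,\sigma_d$, the fiber $\fiberX$ consists of the networks with
\begin{equation}
\label{eq:fiber}
W_N\cdots W_1=X.
\end{equation}
A network is \emph{balanced} if all of its moments
\begin{equation}
\label{eq:moments}
G_k=W_kW_k^*-W_{k+1}^*W_{k+1},\qquad 1\leq k\leq N-1,
\end{equation}
vanish. We write $\balance_0$ for the set of balanced networks. The Frobenius
norm of a matrix and the $L^2$ regularizer of a network are given by
\[
\|A\|_2^2=\Tr(A^*A)=\sum_{i,j}|A_{ij}|^2,\qquad
\|\ww\|_2^2=\sum_{k=1}^N\|W_k\|_2^2 .
\]

\begin{theorem}
\label{thm:main}
For every $X$,
\begin{equation}
\label{eq:main}
\argmin_{\ww\in\fiberX}\|\ww\|_2=\fiberX\cap\balance_0,
\qquad
\min_{\ww\in\fiberX}\|\ww\|_2^2=N\sum_{i=1}^d\sigma_i^{2/N}.
\end{equation}
\end{theorem}

The balanced manifold $\balance$ of~\cite{LM} is the full-rank part of
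$\balance_0$. If $X$ has full rank, then so does each of its factors, and
$\fiberX\cap\balance_0=\fiberX\cap\balance$. In this case the first identity
in~\eqref{eq:main} is exactly~\cite[Theorem 1]{LM}.

The same method applies to the Schatten norm $\|A\|_p$, the $\ell^p$ norm of
the singular values of $A$.

\begin{theorem}
\label{thm:schatten}
For every $X$ and $1\leq p<\infty$,
\begin{equation}
\label{eq:schatten}
\argmin_{\ww\in\fiberX}\sum_{k=1}^N\|W_k\|_p^p
=\argmin_{\ww\in\fiberX}\sum_{k=1}^N\|W_k\|_p
=\fiberX\cap\balance_0 .
\end{equation}
\end{theorem}

The second of these regularizers is treated in~\cite[\S 3.4]{LM}, for
invertible $X$ and $1<p<\infty$, by means of the Azad-Loeb theorem on
plurisubharmonic functions. The case $p=1$ is left open there.

\subsection{Balancedness and normal matrices}
Send a vector forward through the layers $W_1,\ldots,W_N$ and then back through
$W_N^*,\ldots,W_1^*$, as in backpropagation. The round trip is a cycle of $2N$
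steps. Let $T$ be the block matrix that advances one step along this cycle.
When $N=2$,
\[
T=\begin{pmatrix}
0&0&0&W_1\\
W_2&0&0&0\\
0&W_2^*&0&0\\
0&0&W_1^*&0
\end{pmatrix}.
\]
Each ingredient of Theorem~\ref{thm:main} can be seen in $T$. The regularizer
is $\tfrac12\|T\|_2^2$. The constraint~\eqref{eq:fiber} fixes the moduli of the
eigenvalues of $T$. The balance equations say that $TT^*=T^*T$. Thus, when $T$
is put in triangular form, the norm of the diagonal depends only on $X$, and
the remaining entries vanish precisely when $\ww$ is balanced.

\subsection{Balancedness in invariant theory, deep learning and linear algebra}

\subsubsection{Invariant theory}
Following Helmke's work on linear systems~\cite{Helmke}, Lindsey and Menon
identify $\fiberX$ with a $GL(d)^{N-1}$ orbit and compute the differential of
the regularizer along it. They then apply the Kempf-Ness theorem~\cite{KN} over
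$\C$ and Slodowy's extension of it over $\R$. They also approach the theorem
through gradient flows on $\fiberX$. An analogue for tree tensor networks,
again based on invariant theory, appears in~\cite[Proposition F.10]{FWBH}.

\subsubsection{Deep learning}
The minimum values in Theorems~\ref{thm:main} and~\ref{thm:schatten} are not
new. They are variational formulas for Schatten
quasi-norms~\cite{SLC,XLZ}, and for $p=2$ the value is known as the
representation cost of the DLN~\cite{DKS}. They can be derived from H\"older's
inequality for these quasi-norms, after which the minimizers remain to be
identified. For $N=p=2$ the minimizers are identified
in~\cite[Lemma 2.2]{DDFH} and~\cite[Lemma 4.19]{Josz}.

The simplest earlier route to Theorem~\ref{thm:main} that we know is
variational. It is assembled from standard arguments in this literature, and it
too allows any rank. First, a minimizer exists by compactness. Second,
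differentiation shows that every minimizer is balanced (compare
\cite[Appendix]{WJ} and~\cite[Lemma 3.2]{CJW}). Third, an induction over the
layers gives $X^*X=(W_1^*W_1)^N$ for balanced networks, as in Arora, Cohen and
Hazan~\cite{ACH}. Fourth, taking positive $N$th roots and traces shows that all
balanced points of $\fiberX$ have the same norm, so all of them are minimizers.

\subsubsection{Linear algebra}
Our tools are classical. Lemma~\ref{le:schur} is due to Schur~\cite{Schur}, and
its extension to other exponents is due to Weyl~\cite{Weyl}. We include their
short proofs. Block cyclic matrices are a standard device for computing
eigenvalues and singular values of products; see Watkins~\cite{Watkins}. For a
single layer, $T$ is the Jordan-Wielandt matrix. It is also well known that
normal matrices are the Kempf-Ness minimizers for the action by conjugation.

\subsubsection{Summary}
The contribution of this paper is the observation that $\ww$ is balanced if and
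only if $T$ is normal, and the resulting proof, which we have not found in the
literature. Both inclusions in Theorem~\ref{thm:main} and the minimum value
come from a single inequality and its case of equality. There is no group
orbit, compactness argument, derivative or induction over the layers. The only
estimate is that a sum of squares is nonnegative.

\subsection{Organization of the paper}
Section~\ref{sec:proof} contains the entire proof of Theorem~\ref{thm:main}.
The later sections are extensions. Theorem~\ref{thm:schatten} is proved in
Section~\ref{sec:schatten}, and Section~\ref{sec:discussion} treats networks
that are nearly balanced.

\section{Schur's inequality and the DLN}
\label{sec:proof}

\subsection{Schur's inequality}
Every complex square matrix is unitarily similar to an upper triangular one:
take a unit eigenvector as the first vector of an orthonormal basis, and repeat
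in the lower right block. A matrix $A$ is \emph{normal} if $AA^*=A^*A$. By the
spectral theorem, this holds if and only if $A$ is unitarily similar to a
diagonal matrix. Eigenvalues are always listed with algebraic multiplicity.

\begin{lemma}[Schur]
\label{le:schur}
If $A$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, then
$\|A\|_2^2\geq\sum_i|\lambda_i|^2$, with equality if and only if $A$ is normal.
\end{lemma}

\begin{proof}
The statement is invariant under unitary similarity. So we may take $A$ upper
triangular, and diagonal if it is normal. Then
\begin{equation}
\label{eq:schur}
\|A\|_2^2=\sum_i|\lambda_i|^2+\sum_{i<j}|A_{ij}|^2 ,
\end{equation}
and the last sum vanishes exactly when $A$ is diagonal.
\end{proof}

\subsection{The cyclic matrix of a network}

\begin{defn}
Given a real or complex network $\ww$, set
\[
(Z_1,\ldots,Z_{2N})=(W_1,\ldots,W_N,W_N^*,\ldots,W_1^*).
\]
Its \emph{cyclic matrix} $T$ acts on $x=(x_1,\ldots,x_{2N})\in(\C^d)^{2N}$ by
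\[
(Tx)_k=Z_kx_{k-1},
\]
where indices are read modulo $2N$.
\end{defn}

\begin{lemma}
\label{le:cyclic}
Let $\ww\in\fiberX$.
\begin{enumerate}
\item[(a)] $T$ is normal if and only if $\ww$ is balanced.
\item[(b)] The moduli of the eigenvalues of $T$ are
$\sigma_1^{1/N},\ldots,\sigma_d^{1/N}$, each repeated $2N$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $(T^*x)_k=Z_{k+1}^*x_{k+1}$, the matrix $TT^*-T^*T$ is block diagonal
with $k$th block $Z_kZ_k^*-Z_{k+1}^*Z_{k+1}$. That is,
\begin{equation}
\label{eq:commutator}
TT^*-T^*T=\diag(G_1,\ldots,G_{N-1},\,0,\,-G_{N-1},\ldots,-G_1,\,0).
\end{equation}

(b) The matrix $T^{2N}$ is block diagonal with $k$th block
$(Z_k\cdots Z_1)(Z_{2N}\cdots Z_{k+1})$. Since $AB$ and $BA$ have the same
characteristic polynomial, each of the $2N$ blocks has the eigenvalues of
$Z_{2N}\cdots Z_1=X^*X$, namely $\sigma_1^2,\ldots,\sigma_d^2$. The eigenvalues
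of $T^{2N}$ are the $2N$th powers of those of $T$, and (b) follows.
\end{proof}

\subsection{Application of Schur's inequality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\ww\in\fiberX$, Lemmas~\ref{le:schur} and~\ref{le:cyclic} give
\begin{equation}
\label{eq:bound}
\|\ww\|_2^2=\tfrac12\|T\|_2^2\geq N\sum_{i=1}^d\sigma_i^{2/N},
\end{equation}
with equality if and only if $\ww$ is balanced. It remains to exhibit one
balanced point of $\fiberX$. Let $X=U\Sigma V^*$ be a singular value
decomposition over $\F$ and let $\Lambda=\Sigma^{1/N}$. The network
$(U\Lambda,\Lambda,\ldots,\Lambda,\Lambda V^*)$ has product $X$ and moments
$G_k=\Lambda^2-\Lambda^2=0$.
\end{proof}

\begin{remark}
The return trip through the adjoints is what makes the proof work. A cycle made
of $W_1,\ldots,W_N$ alone would detect the eigenvalues of $X$ instead of its
singular values, and its normality would impose the unwanted equation
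$W_NW_N^*=W_1^*W_1$. On the doubled cycle, the equations at the two turning
points hold identically. They are the two zeros in~\eqref{eq:commutator}.
\end{remark}

\section{Schatten regularizers}
\label{sec:schatten}

\subsection{Weyl's inequality}
We need Lemma~\ref{le:schur} for other exponents. The diagonal entries of
$A^*A$ and $AA^*$ are the squared lengths of the columns and rows of $A$,
respectively. Hence every upper triangular $A$ satisfies
\begin{equation}
\label{eq:weights}
\sum_{i<j}(j-i)|A_{ij}|^2=\sum_i i\,(A^*A-AA^*)_{ii}.
\end{equation}

\begin{lemma}
\label{le:weyl}
Let $1\leq p<\infty$. If $A$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, then
$\|A\|_p^p\geq\sum_i|\lambda_i|^p$, with equality if and only if $A$ is normal.
\end{lemma}

\begin{proof}
The statement is invariant under unitary similarity. Equality holds for
diagonal matrices, and therefore for normal ones. In general, take $A$ upper
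triangular with $A_{ii}=\lambda_i$, and let $A=U\diag(s_1,\ldots,s_n)V^*$ be a
singular value decomposition. Every row and column of the matrix
$P_{ij}=\tfrac12(|U_{ij}|^2+|V_{ij}|^2)$ sums to one. Since
$\lambda_i=\sum_js_jU_{ij}\overline{V_{ij}}$ and $t\mapsto t^p$ is increasing
and convex,
\[
|\lambda_i|^p
\leq\Big(\sum_js_j|U_{ij}||V_{ij}|\Big)^p
\leq\Big(\sum_jP_{ij}s_j\Big)^p
\leq\sum_jP_{ij}s_j^p .
\]
Summing over $i$ proves the inequality.

If equality holds, the middle step is an equality for each $i$, so that
$|U_{ij}|=|V_{ij}|$ whenever $s_j>0$. Then
\[
(AA^*)_{ii}=\sum_js_j^2|U_{ij}|^2=\sum_js_j^2|V_{ij}|^2=(A^*A)_{ii}
\]
for each $i$. By~\eqref{eq:weights}, $A$ is diagonal, and so it is normal.
\end{proof}

Strict convexity played no part, so the case $p=1$ needs no separate treatment.

\subsection{Application of Weyl's inequality}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
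Let $m=\sum_i\sigma_i^{p/N}$ and $\ww\in\fiberX$. The matrix $TT^*$ is block
diagonal with blocks $Z_kZ_k^*$, so the singular values of $T$ are those of the
layers, each taken twice. Lemmas~\ref{le:cyclic} and~\ref{le:weyl} give
\begin{equation}
\label{eq:pbound}
\sum_{k=1}^N\|W_k\|_p^p=\tfrac12\|T\|_p^p\geq Nm,
\end{equation}
with equality if and only if $\ww$ is balanced. Since $\fiberX$ contains a
balanced point, this settles the first regularizer.

For the second, write $a_k=\|W_k\|_p$. If $\ww$ is balanced, its layers have
the same singular values by~\eqref{eq:moments}, so equality
in~\eqref{eq:pbound} gives $\sum_ka_k=Nm^{1/p}$. We must show that
$\sum_ka_k\geq Nm^{1/p}$ on all of $\fiberX$, with equality only at balanced
points. This is clear if $X=0$, because then $m=0$ and equality means that
$\ww=0$. If $X\neq0$, every $a_k$ is positive. Let $g=(a_1\cdots a_N)^{1/N}$
and $W_k'=(g/a_k)W_k$. Then $\ww'\in\fiberX$, and~\eqref{eq:pbound} for $\ww'$
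reads $g^p\geq m$. By the inequality of arithmetic and geometric means,
\[
\sum_{k=1}^Na_k\geq Ng\geq Nm^{1/p}.
\]
Equality in the first step forces $\ww=\ww'$, and equality in the second forces
$\ww'$ to be balanced.
\end{proof}

\begin{remark}
The theorem does not extend to the operator norm. For $N=2$ and $X=\diag(4,1)$,
every factorization has $\|W_2\|_\infty\|W_1\|_\infty\geq4$, and hence
$\|W_2\|_\infty+\|W_1\|_\infty\geq4$. The unbalanced network
$W_2=\diag(2,\tfrac12)$, $W_1=\diag(2,2)$ attains this bound.
\end{remark}

\section{Discussion: departure from normality}
\label{sec:discussion}

The last sum in~\eqref{eq:schur} is the square of what Henrici called the
departure from normality, and he bounded it in terms of
$AA^*-A^*A$~\cite{Henrici}. For the cyclic matrix, these two quantities measure
the excess of the regularizer over its minimum and the size of the moments.
Henrici's estimate, whose proof we include, therefore says that a nearly
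balanced network is nearly optimal, uniformly in $X$. Write
$\|\bfG\|_2^2=\sum_k\|G_k\|_2^2$.

\begin{corollary}
\label{cor:henrici}
For every $X$ and every $\ww\in\fiberX$,
\[
0\leq\|\ww\|_2^2-N\sum_{i=1}^d\sigma_i^{2/N}
\leq\frac{(Nd)^{3/2}}{\sqrt3}\,\|\bfG\|_2 .
\]
\end{corollary}

\begin{proof}
Call the middle expression $\Delta$. Let $n=2Nd$ and let $A$ be an upper
triangular matrix unitarily similar to $T$. By~\eqref{eq:commutator}, the
matrix $A^*A-AA^*$ has trace zero and Frobenius norm $\sqrt2\,\|\bfG\|_2$.
Lemma~\ref{le:cyclic}(b), equations~\eqref{eq:schur} and~\eqref{eq:weights},
and the Cauchy-Schwarz inequality now give
\[
2\Delta=\sum_{i<j}|A_{ij}|^2
\leq\sum_{i=1}^n\Big(i-\frac{n+1}{2}\Big)(A^*A-AA^*)_{ii}
\leq\sqrt{\frac{n^3-n}{12}}\,\sqrt2\,\|\bfG\|_2 .
\]
The claim follows because $n^3-n\leq 8(Nd)^3$.
\end{proof}

For invertible $X$, Lindsey and Menon show that the moments satisfy
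$\bfG(t)=e^{-2t}\bfG(0)$ along the gradient flow of $\tfrac12\|\ww\|_2^2$ on
$\fiberX$~\cite[Theorem 2]{LM}. Corollary~\ref{cor:henrici} turns this into an
explicit exponential bound on the excess of the regularizer along their flow.

\end{document}
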